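# The Sample Complexity of Bayesian Optimization with Unknown Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha et al. (2019) proposed expanding the search space of Bayesian optimization so that global $\epsilon$-accuracy is reached after finitely many evaluations. We determine how many evaluations are needed. Suppose the objective lies in the unit ball of the Matérn-$\nu$ reproducing kernel Hilbert space on $\mathbb R^d$, and its maximum has height at least $h$ and lies in a cube of volume $V$ around the initial guess. For small $h$ and $\epsilon\le h/4$, the minimax number of evaluations at noise level $\sigma$ and confidence $1-\delta$ is, up to constants,
$$V\,\Gamma(h)+m\,\Gamma(\epsilon),\qquad m=\min\{V,h^{-2}\},\qquad \Gamma(u)=\big(1+\sigma^2u^{-2}\log(1/\delta)\big)u^{-d/\nu}.$$
Without knowledge of $V$, $h$ and $\epsilon$, this number can be attained within a nondecreasing factor $\psi(m)$ if and only if $\sum_j1/\psi(2^j)<\infty$. In particular, for fixed $h$, $\sigma>0$ and $\delta$, the optimal order is $V+\epsilon^{-2-d/\nu}$: the costs of volume and accuracy add. We also treat the Squared Exponential kernel, and give explicit bounds for Gaussian process sample paths.

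## 1 Introduction

A search space can be wrong. Bayesian optimization normally asks the user for a box that contains the optimum, and for a new problem this box is a guess. An algorithm that may leave the box must divide its evaluations between looking farther and looking more closely.

Early methods regularize the acquisition function, double the volume at fixed intervals [16], or expand according to the evaluation budget [13]. Ha et al. [7] gave the first global guarantee. Their Theorem 5.1 states that, for a Gaussian process (GP) sample, their algorithm GPUCB-UBO comes within $\epsilon$ of the maximum after finitely many iterations, with probability $1-\delta$. It does not bound the number of iterations. Tran-The et al. [18] later obtained sublinear regret by expanding at a prescribed rate. In their bounds, faster expansion worsens the regret exponent, while slower expansion delays reaching the optimum.

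In this paper we remove that trade-off and find the optimal number of evaluations. Our strategy has two principles. First, each accuracy has its own search space, so that distant regions are examined coarsely and nearby regions finely. Second, a function of bounded kernel norm can be high only on a small volume. Once that volume has been located, its distance from the initial box no longer matters.

Our contributions are:

- the minimax sample complexity of global $\epsilon$-accuracy for Matérn kernels, up to constants, jointly in the volume, peak height, accuracy, noise and confidence (Theorem 5.1);
- a necessary and sufficient condition on the price of not knowing the search space (Theorem 5.2); and
- for GP sample paths, an explicit bound, nearly linear in the volume, in place of the finiteness statement of [7], together with almost sure convergence for every continuous objective (Theorem 5.3).

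These results differ from earlier ones in that the dependence on the location of the optimum is explicit, the first two include lower bounds against all algorithms, and one run serves every $\epsilon$.

Section 2 gives background and related work, and Section 3 sets up the problem. Section 4 describes the algorithm, Section 5 states the guarantees, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Background

Let $k(x,x')=\kappa(x-x')$, where $\kappa(x)=\int e^{\mathrm i\omega\cdot x}p(\omega)\,d\omega$ for a probability density $p$. The Matérn kernel of smoothness $\nu>0$ has $p(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. The Squared Exponential (SE) kernel has $\kappa(x)=e^{-|x|^2/(2l^2)}$, and $p$ is the density of $\mathcal N(0,l^{-2}I)$. Both kernels decay at least exponentially.

The reproducing kernel Hilbert space (RKHS) of $k$ on $\mathbb R^d$ consists of the real functions
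$$f(x)=\int e^{\mathrm i\omega\cdot x}F(\omega)\,d\omega\qquad\text{with}\qquad\|f\|_k^2=\int |F|^2/p<\infty. \tag{1}$$
Such functions are continuous, vanish at infinity, and satisfy $|f|\le\|f\|_k$.

### 2.2 Related Work

The closest results are [7] and [18], and we compare with them in Section 5. Wüthrich et al. [20] study GP samples on large but known domains.

On a fixed compact domain the RKHS problem is well understood [2, 3, 12, 15, 17, 19]. In particular, Cai and Scarlett [3] prove that $\Omega(\sigma^2\epsilon^{-2-d/\nu}\log(1/\delta))$ evaluations are necessary for Matérn kernels. Our contribution concerns the volume, the height and adaptation to them, not this fixed-domain rate.

We borrow several tools. Our elimination steps are variants of median elimination [5] and sequential halving [9]. Admitting new arms during elimination appears in [4], and brackets of growing size appear in [10]. Local polynomial fits are standard in smooth bandits [11]. Our bump functions and change of measure follow [2, 3, 15].

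Logarithmic penalties for missing information are also known in geometric search, for example when both the distance and the sensing radius are unknown [14]. A summability criterion like ours, proved by charging disjoint regions to one budget, occurs in search by an unknown number of agents [6]. It is an analogue of Kraft's inequality [8].

## 3 Problem Setup

At time $t$, a possibly randomized algorithm selects $x_t\in\mathbb R^d$ and observes $y_t=f(x_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2)$. It then recommends a point $\hat x_t$. For $V\ge1$, let
$$\mathcal S_V=[-V^{1/d}/2,\;V^{1/d}/2]^d.$$
The user's initial guess is $\mathcal S_1$. As in [7], *global $\epsilon$-accuracy* means $\sup_{\mathbb R^d}f-f(\hat x_t)\le\epsilon$.

**Remark 3.1.** A sample of $\mathrm{GP}(0,k)$ on all of $\mathbb R^d$ almost surely has no global maximum. Indeed, take $n$ points with pairwise correlations at most $1/2$. By Slepian's inequality [1], the largest value at these points stochastically dominates $(Z_0+\max_{1\le j\le n}Z_j)/\sqrt2$, where the $Z_j$ are independent standard normals. This tends to infinity. The guarantee of [7] must therefore be read as a comparison with an unknown bounded region, and Theorem 5.3 treats that reading. For accuracy over all of $\mathbb R^d$, we use the RKHS model of the same kernel.

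For $V\ge1$ and $0<h\le1$, define
$$\mathcal F(V,h)=\Big\{f:\ \|f\|_k\le1,\ \ \sup_{\mathbb R^d}f=\max_{\mathcal S_V}f\ge h\Big\}.$$
Here $h$ measures the height of the maximum above the value at infinity, which plays the role of the prior mean. Any other known norm bound reduces to $1$ by rescaling.

The *sample complexity* $N(\mathcal A;V,h,\epsilon)$ of an algorithm $\mathcal A$ is the least $n$ such that, for every $f\in\mathcal F(V,h)$,
$$\Pr\{\sup f-f(\hat x_t)\le\epsilon\ \text{ for all }t\ge n\}\ge1-\delta .$$
Our lower bounds use accuracy at a single time only.

Write $\lambda=\log(1/\delta)$. For $0<u\le1$, let $D(u)=u^{-d/\nu}$ for the Matérn kernel and $D(u)=\log^{d/2}(e/u)$ for the SE kernel. Set
$$\Gamma(u)=\Big(1+\frac{\sigma^2\lambda}{u^2}\Big)D(u),\qquad m=\min\{V,h^{-2}\},\qquad N^*=V\Gamma(h)+m\Gamma(\epsilon). \tag{2}$$

## 4 Proposed Approach

We work under two assumptions.

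**Assumption 4.1.** The kernel is Matérn and $\sigma\ge0$, or it is SE and $\sigma>0$.

**Assumption 4.2.** The algorithm knows $k$, $\sigma$ and $\delta\in(0,1/16]$.

Call a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$ *admissible* if
$$\Sigma_\psi:=\sum_{j\ge0}1/\psi(2^j)<\infty .$$
An example is $\psi(x)=\log^2(ex)$. The algorithm uses one such function. We may assume that $\psi(ax)\le a\psi(x)$ for $a\ge1$ (see Appendix A.1).

Positive constants $c,C,C_0,\dots$ depend only on $d$, the kernel, and $\psi$ where it appears. For the SE kernel they may also depend on $\sigma$. They never depend on $V,h,\epsilon$ or $\delta$.

### 4.1 Proposed Expansion Strategy

List the *cells* $z+[-\frac12,\frac12]^d$, $z\in\mathbb Z^d$, as $Q_1,Q_2,\dots$ in order of nondecreasing $|z|_\infty$. The cells with index at most $3^dV$ cover $\mathcal S_V$. The first observation is that few cells can be high, wherever they lie.

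**Proposition 4.1.** Every $f$ in the RKHS satisfies $\sum_v\max_{Q_v}f^2\le C_0\|f\|_k^2$.

**Levels and plans.** Level $i\in\{0,1,\dots\}$ corresponds to accuracy $2^{-i}$. Let
$$n_i=\max\{1,\lceil\sigma^2\lambda4^i\rceil\},\qquad \frac1{w_i}=\begin{cases}\lceil2^{i/\nu}\rceil&\text{(Matérn)},\\ \lceil2\sqrt{i+1}/l\rceil&\text{(SE)},\end{cases}\qquad \Gamma_i=n_iw_i^{-d}.$$
Then $\Gamma_i$ is nondecreasing and $\Gamma_i\asymp\Gamma(2^{-i})$. A *plan* $L$ assigns levels $L(v)$ to finitely many cells $Q_v$. Its cost is $\operatorname{cost}(L)=\sum_v\Gamma_{L(v)}$.

**Local fits.** A cell of level $i$ is split into $w_i^{-d}$ subcells of the form $x_0+w_i[0,1]^d$. On each subcell we use nodes $z\in\mathcal Z_i$ and functions $b_z$ on $[0,1]^d$, chosen as follows.

- *Matérn.* Let $q=\lfloor\nu\rfloor+1$ and $\mathcal Z_i=\{0,1/q,\dots,1\}^d$. The $b_z$ are the tensor Lagrange polynomials of this grid.
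- *SE.* Let $\mathcal Z_i=\{z\in\mathbb Z^d:|z|_\infty\le2^{i/d}\}$ and $b_z(y)=K(y-z)$. Here $K$ is a fixed real Schwartz function whose transform $\widehat K(\zeta)=\int K(y)e^{-\mathrm i\zeta\cdot y}dy$ equals $1$ for $|\zeta|_\infty\le1$ and $0$ for $|\zeta|_\infty\ge2$.

Evaluate $f$ at $x_0+w_iz$ exactly $\lceil n_i(1+|z|)^{-d-1}\rceil$ times, and let $\bar y_z$ be the average. The subcell's *nominee* is a maximizer over the subcell of
$$\hat f(x_0+w_iy)=\sum_{z\in\mathcal Z_i}b_z(y)\,\bar y_z .$$

**Comparing points of different levels.** A *tournament* takes a finite list of entrants, each with a level. In round $j=0,1,\dots$, the pool consists of the survivors of round $j-1$ and the entrants of level $j$. If the pool has $M\ge2$ members, each is evaluated $n_j$ times afresh, and the $\lceil M/8\rceil$ with the highest averages survive. A smaller pool passes unchanged. The tournament ends when every entrant has entered and one remains.

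The procedure $\operatorname{Search}(L)$ computes the nominees of all subcells of $L$. It enters each at the level of its cell and returns the winner.

**Size of the expansion.** For a budget $T$, define
$$L_T(v)=\max\big\{i\ge0:\ \Gamma_i\,v\,\psi(\min\{v,4^i\})\le T\big\}, \tag{3}$$
leaving out the cells for which no $i$ qualifies. The cells of level at least $i$ form the search space for accuracy $2^{-i}$. All these nested spaces fit into one budget.

**Theorem 4.1.** For every $T$, $\operatorname{cost}(L_T)\le2\Sigma_\psi T$.

**Triggering the next expansion.** The algorithm runs in epochs and doubles $T$ after each. Let $I_T=\max\{i:\Gamma_i\le T\}$. The constant $A$ below is fixed in Appendix A.5.

**Algorithm 1.** Set $\hat x=0$, and at every time recommend the current $\hat x$. For $T=2^j\Gamma_0\psi(1)$, $j=0,1,\dots$, do the following.

1. **Expand.** Let $x^\circ=\operatorname{Search}(L_T)$. Evaluate $x^\circ$ afresh $n_{I_T}$ times, and let $\hat h$ be the average.
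2. **Screen.** If $\hat h\le0$, the *shortlist* is empty. Otherwise let $J\ge0$ be the least integer with $2^{-J}\le\hat h/A$.
   - For each $v\le T/\Gamma_J$, run $\operatorname{Search}$ on $Q_v$ alone at level $J$. Call the result the *representative* of $Q_v$.
   - For $r=1,2,\dots$, while more than $4^J$ of these cells remain, evaluate each remaining representative afresh $rn_J$ times and keep the better half, rounded up.
   - The remaining cells form the shortlist.
3. **Refine.** Start from $L_T$. If $i'=\max\{i:4^J\Gamma_i\le T\}$ exists, assign level $i'$ to every shortlisted cell that has a lower level or none. Run $\operatorname{Search}$ on this plan, with $\hat x$ as an extra entrant of level $I_T$. Replace $\hat x$ by the winner.

## 5 Theoretical Analysis

We first establish local accuracy. Let $\bar f$ denote the fit $\hat f$ computed from exact values. Let $e_i(Q)$ be the supremum of $|f-\bar f|$ over all subcells of $Q$ at all levels $j\ge i$.

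**Proposition 5.1.** $\operatorname{Search}(L)$ uses at most $C\operatorname{cost}(L)$ evaluations, and epoch $T$ uses at most $CT$. Let $f$ be continuous, let $Q$ have level at least $i$ in $L$, and let $s\ge1$. With probability at least $1-12\delta^{s^2}$, with or without an extra entrant, the winner $x$ satisfies
$$f(x)\ge\max_Qf-2e_i(Q)-Cs2^{-i}. \tag{4}$$
If $\|f\|_k\le1$, then $e_i(Q)\le C2^{-i}$.

Our main result concerns global accuracy.

**Theorem 5.1.**

(a) Let $\psi$ be admissible. Algorithm 1, which knows none of $V,h,\epsilon$, satisfies
$$N(\text{Algorithm 1};V,h,\epsilon)\le C\,\psi(m)\,N^*$$
for all $V\ge1$ and $h,\epsilon\in(0,1]$. A variant that is told $V$ achieves $CN^*$.

(b) There are constants $h_0,c_1>0$ with the following property. Let $V\ge1$ and $0<4\epsilon\le h\le h_0$. For the SE kernel, assume also that $\epsilon\ge\exp(-c_1h^{-4/d})$. Then every algorithm $\mathcal A$, even one told $V$, $h$ and $\epsilon$, satisfies
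$$N(\mathcal A;V,h,\epsilon)\ge c\,N^* .$$

Next, admissibility is exactly the right condition on $\psi$, even if $\epsilon$ is an input as it is in [7].

**Theorem 5.2.** Fix $k,\sigma,\delta$, and let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.

(i) $\sum_{j\ge0}1/\psi(2^j)<\infty$.

(ii) There is a constant $C_*$ such that, for every $\epsilon$, some algorithm $\mathcal A_\epsilon$ satisfies $N(\mathcal A_\epsilon;V,h,\epsilon)\le C_*\psi(m)N^*$ for all $V\ge1$ and all $h\in[4\epsilon,h_0]$.

For example, a price of order $\log m\,(\log\log m)^2$ is attainable, and one of order $\log m\,\log\log m$ is not.

Finally, we return to the model of [7].

**Theorem 5.3.**

(a) Let $f$ be a continuous sample of $\mathrm{GP}(0,k)$, let $V\ge1$, and let $0<\epsilon\le1$. With probability at least $1-\delta$, Algorithm 1 satisfies $f(\hat x_t)\ge\max_{\mathcal S_V}f-\epsilon$ for all
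$$t\ge C\,V\psi(V)\,\Gamma\Big(\epsilon\big/\sqrt{\log(V/(\epsilon\delta))}\Big).$$
For the Matérn kernel, it suffices that $f$ is continuous, independent of the noise, and agrees with such a sample on the cells of index at most $3^dV$.

(b) Run Algorithm 1 with the Matérn design, for any $\nu$. For every continuous $f:\mathbb R^d\to\mathbb R$, almost surely $f(\hat x_t)\to\sup_{\mathbb R^d}f$.

**Discussion.** Theorem 5.3(b) gives the conclusion of Theorem 5.1 of [7] with probability one, for all $\epsilon$ at once, and under any prior with continuous paths that attain a maximum. With $\psi(x)=\log^2(ex)$ and fixed $\sigma$, part (a) bounds the number of iterations by $\widetilde O(V\epsilon^{-2})$ for the SE kernel and by $\widetilde O(V\epsilon^{-2-d/\nu})$ for the Matérn kernel.

For the SE kernel, the algorithm HuBO [18] searches a volume of order $t^\beta$, where $0<\beta<1$ is chosen in advance. (At $\beta=0$ the volume is polylogarithmic.) Its cumulative regret bound is $\widetilde O(t^{(1+\beta)/2})$, valid once the optimum has been reached. That bound yields $\epsilon$-accuracy only when $t\gtrsim\max\{V^{1/\beta},\epsilon^{-2/(1-\beta)}\}$. This maximum is at least $V\epsilon^{-2}$, with equality only when $\beta$ is tuned to the unknown $V$. Theorem 5.3(a) attains the tuned value up to logarithms, without tuning. On $\mathcal F(V,h)$ with $h$ fixed, Theorem 5.1 replaces the product by a sum, and $\psi(m)$ is then bounded.

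The results have limits. They concern a new algorithm and do not give a rate for GPUCB-UBO. We do not claim that Theorem 5.3(a) is optimal under the GP prior. For the SE kernel, we do not prove that the term $m\Gamma(\epsilon)$ is tight when $\epsilon<\exp(-c_1h^{-4/d})$. The constants can be very large in high dimension, and we report no experiments.

## 6 Conclusion

For Matérn kernels, global $\epsilon$-accuracy costs one coarse search of the whole volume plus one fine search of the volume on which the objective can be high. Both costs are necessary. Not knowing the search space multiplies the total by a slowly growing factor, and one summability condition determines which factors are possible.

## Appendix A: Proofs of the Propositions and Theorems

### A.1 Background

**Growth of $\Gamma$.** There are constants $a_1,a_2>0$ such that
$$c\,(u/u')^{a_1}\le\Gamma(u')/\Gamma(u)\le(u/u')^{a_2}\qquad(0<u'\le u\le1). \tag{5}$$
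For Matérn, take $a_1=d/\nu$ and $a_2=2+d/\nu$. For SE, take $a_1=2$, $c=\sigma^2/(1+\sigma^2)$ and $a_2=2+d/2$.

**Noise.** An average of $rn_j$ noise variables is at least $\eta>0$ with probability at most
$$\delta^{\,r4^j\eta^2/2}. \tag{6}$$
The same bound holds for the lower tail.

**Regularizing $\psi$.** Let $\tilde\psi(x)=\inf_{y\ge1}\max\{1,x/y\}\psi(y)$. This function is nondecreasing, lies between $1$ and $\psi$, and satisfies $\tilde\psi(ax)\le a\tilde\psi(x)$ for $a\ge1$. Moreover,
$$1/\tilde\psi(2^j)\le\sum_{n=0}^j2^{n+1-j}/\psi(2^n),$$
so $\Sigma_{\tilde\psi}\le4\Sigma_\psi$. We may therefore run the algorithm with $\tilde\psi$ in place of $\psi$.

**Lemma A.1 (approximation).** Let $\Delta_i(\zeta,y)=e^{\mathrm i\zeta\cdot y}-\sum_{z\in\mathcal Z_i}b_z(y)e^{\mathrm i\zeta\cdot z}$. For all $y\in[0,1]^d$,
$$\int|\Delta_i(w_i\omega,y)|^2\,p(\omega)\,d\omega\le C4^{-i}.$$

*Proof.* In both designs $\sum_z\|b_z\|_\infty\le C$, so $|\Delta_i|\le C$.

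The Matérn design reproduces polynomials of degree at most $q$. Taylor's theorem gives $|\Delta_i(\zeta,y)|\le C\min\{1,|\zeta|^q\}$. Split the integral at $|\omega|=1/w_i$. Since $q>\nu$, each part is at most $Cw_i^{2\nu}\le C4^{-i}$.

For the SE design, the periodic function $y\mapsto\sum_{z\in\mathbb Z^d}K(y-z)e^{-\mathrm i\zeta\cdot(y-z)}$ has Fourier coefficients $\widehat K(\zeta+2\pi n)$, $n\in\mathbb Z^d$. It therefore equals $1$ when $|\zeta|_\infty\le1$. For such $\zeta$, the rapid decay of $K$ gives
$$|\Delta_i(\zeta,y)|\le\sum_{|z|_\infty>2^{i/d}}|K(y-z)|\le C2^{-i}.$$
The remaining frequencies have $p$-measure at most $2d\,e^{-l^2/(2w_i^2)}\le2d\,4^{-i}$. ∎

**Lemma A.2 (tournament).** A tournament with $E_i$ entrants of level $i$ uses at most $4\sum_iE_in_i$ evaluations. Fix an entrant $x$ of level $i$, and let $s\ge1$. With probability at least $1-10\delta^{s^2}$, the winner has value at least $f(x)-Cs2^{-i}$.

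*Proof.* Let $M_j=\sum_{i\le j}8^{i-j}E_i$. By induction, the pool in round $j$ has $\lceil M_j\rceil$ members. It is evaluated only if $M_j>1$, and then it has at most $2M_j$ members. Since $n_{j+1}\le4n_j$, the cost is at most
$$2\sum_jM_jn_j\le2\sum_iE_in_i\sum_{j\ge i}2^{i-j}=4\sum_iE_in_i .$$

For $j\ge i$, let $\eta_j=s2^{-j}\sqrt{2(j-i+1)}$ and $\rho_j=\delta^{s^2(j-i+1)}$. Condition on the pool in round $j$. Suppose every survivor is more than $2\eta_j$ worse than the best member of the pool. Then either that member's average noise is at most $-\eta_j$, or every survivor has average noise above $\eta_j$.

By (6), the first event has probability at most $\rho_j$. The second involves at least one eighth of the pool, so Markov's inequality bounds its probability by $8\rho_j$. Finally, $9\sum_{j\ge i}\rho_j\le10\delta^{s^2}$ and $2\sum_{j\ge i}\eta_j\le Cs2^{-i}$. ∎

### A.2 Proof of Proposition 4.1

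Choose points $z_v\in Q_v$ for finitely many $v$. Their Gram matrix has absolute row sums at most a constant $C_0$, because $\kappa$ decays exponentially. Its operator norm is therefore at most $C_0$. With $\alpha_v=f(z_v)$,
$$\sum_v\alpha_v^2=\Big\langle f,\sum_v\alpha_vk(z_v,\cdot)\Big\rangle_k\le\|f\|_k\Big(C_0\sum_v\alpha_v^2\Big)^{1/2}.$$
Take $z_v$ to maximize $f^2$ on $Q_v$, and let the number of cells grow. ∎

### A.3 Proof of Theorem 4.1

Consider a cell $Q_v$ of level $i=L_T(v)$.

If $v\le4^i$, it costs $\Gamma_i\le T/(v\psi(v))$. Grouping the indices into dyadic blocks gives $\sum_v1/(v\psi(v))\le\Sigma_\psi$. So these cells cost at most $\Sigma_\psi T$ in total.

If $v>4^i$, then $v\le T/(\Gamma_i\psi(4^i))$. All such cells of level $i$ together cost at most $T/\psi(4^i)$. The sum over $i$ is at most $\Sigma_\psi T$. ∎

### A.4 Proof of Proposition 5.1

**Cost.** A subcell of level $i$ uses at most $Cn_i+|\mathcal Z_i|\le Cn_i$ evaluations. For SE, this uses $|\mathcal Z_i|\le3^d2^i\le3^dn_i/\sigma^2$. Together with Lemma A.2, this bounds the cost of $\operatorname{Search}(L)$ by $C\operatorname{cost}(L)$.

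Steps 1 and 3 of an epoch use at most $CT$ evaluations. This follows from Theorem 4.1, from $n_{I_T}\le T$, and from the fact that the shortlist adds at most $4^J\Gamma_{i'}\le T$ to the cost of the plan.

In step 2, let $M=\lfloor T/\Gamma_J\rfloor$. The representatives cost at most $CM\Gamma_J\le CT$. If round $r$ is played, it has at most $2^{2-r}M$ cells. The rounds therefore cost at most $\sum_rrn_J2^{2-r}M\le8T$.

**Accuracy.** Let $j\ge i$ be the level of $Q$, and fix a subcell containing a maximizer of $f$ on $Q$. On this subcell,
$$\sup|\hat f-\bar f|\le2^{-j}\lambda^{-1/2}\sum_z\alpha_z|Z_z|,\qquad\alpha_z=\|b_z\|_\infty(1+|z|)^{(d+1)/2},$$
where the $Z_z$ are standard normal and $\sum_z\alpha_z\le C$.

Let $X=\sum_z\alpha_z|Z_z|/\sum_z\alpha_z$. Convexity gives $\mathbb Ee^{X^2/4}\le\sqrt2$, so $\Pr\{X>2s\sqrt\lambda\}\le\sqrt2\,\delta^{s^2}$. Outside this event, the nominee has value at least $\max_Qf-2e_i(Q)-Cs2^{-j}$. Applying Lemma A.2 conditionally on the entrants proves (4).

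**Approximation.** By (1),
$$(f-\bar f)(x_0+w_jy)=\int e^{\mathrm i\omega\cdot x_0}\Delta_j(w_j\omega,y)F(\omega)\,d\omega .$$
The Cauchy–Schwarz inequality and Lemma A.1 bound this by $C2^{-j}\|f\|_k$. ∎

### A.5 Proof of Theorem 5.1(a)

We first show that accuracy, once reached, persists.

**Lemma A.3.** Let $f$ be continuous and $s\ge1$. Suppose the plan in step 3 of epoch $T$ gives $Q$ a level at least $i$. Conditionally on the past, with probability at least $1-13\delta^{s^2}$, every recommendation from the end of this epoch onward satisfies (4), with a larger constant $C$.

*Proof.* Proposition 5.1 handles epoch $T$. In epoch $2^jT$, $j\ge1$, the previous recommendation enters the tournament at level $I_{2^jT}$. By (5),
$$I_{2^jT}\ge I_T+j/a_2-C\ge i+j/a_2-C .$$
Apply Lemma A.2 with $\sqrt{s^2+j}$ in place of $s$. The losses sum to at most $C2^{-i}\sum_j\sqrt{s^2+j}\,2^{-j/a_2}\le Cs2^{-i}$. The failure probabilities sum to at most $10\sum_{j\ge1}\delta^{s^2+j}\le\delta^{s^2}$. ∎

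Take $s=2$. For $\|f\|_k\le1$, the losses in Proposition 5.1 and Lemma A.3 are at most $C_2\,2^{-i}$, where $C_2$ does not depend on $A$. Set
$$A=\max\{8C_2,\ 16\sqrt{C_0},\ 24\}.$$
For $0<u\le1$, let $i(u)$ be the least $i$ with $2^{-i}\le u/A$. Then $\Gamma_{i(u)}\le C\Gamma(u)$ and $4^{i(u)}\le Cu^{-2}$.

Let $f\in\mathcal F(V,h)$. Since $\psi(m)N^*$ is nonincreasing in $h$, we may assume that $h=\max f$. A maximizer lies in some $Q_v$ with $v\le3^dV$. Let $T$ be the first epoch with $T\ge C_3\psi(m)N^*$, where $C_3$ is a sufficiently large constant. By Proposition 5.1, this epoch ends within $C\psi(m)N^*$ evaluations.

We claim that, with probability at least $1-32\delta^4$, step 3 of this epoch gives $Q_v$ a level at least $i(\epsilon)$. Lemma A.3 then proves the theorem, since $45\delta^4\le\delta$.

**Case 1: $V\le h^{-2}$.** Here $m=V$, so $\Gamma_{i(\epsilon)}v\psi(v)\le C\psi(m)\,m\Gamma(\epsilon)\le T$. Hence $L_T(v)\ge i(\epsilon)$ already.

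**Case 2: $V>h^{-2}$.** Here $m=h^{-2}$, so $\Gamma_{i(h)}v\psi(4^{i(h)})\le C\psi(m)V\Gamma(h)\le T$. Hence $I_T\ge L_T(v)\ge i(h)$.

*Step 1 estimates the height.* Except with probability $12\delta^4$, we have $f(x^\circ)\in[3h/4,h]$. By (6), except with a further probability $2\delta^4$, we have $|\hat h-f(x^\circ)|\le h/4$. Condition on these events. Then $h/2\le\hat h\le2h$, and so
$$\frac h{4A}<2^{-J}\le\frac{2h}A. \tag{7}$$

*Step 2 keeps $Q_v$.* By (5) and (7), $v\Gamma_J\le CV\Gamma(h)\le T$, so $Q_v$ is screened. Except with probability $12\delta^4$, its representative has value at least $h-C_2\,2^{-J}\ge3h/4$. Condition on this too.

Call a cell *high* if $f$ exceeds $h/4$ somewhere on it. By Proposition 4.1 and (7), there are at most $16C_0h^{-2}\le4^J/4$ high cells.

Suppose $Q_v$ is dropped in round $r$ from a pool of $M>4^J$ cells. There are two possibilities.

- Its average is below $h/2$. Then its average noise is below $-h/4$.
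- Its average is at least $h/2$. Then so is the average of every survivor. At least $M/4$ survivors are not high, and each of these has average noise at least $h/4$.

By (6) and (7), each single deviation has probability at most $\delta^{r4^Jh^2/32}\le\delta^{4r}$. With Markov's inequality, $Q_v$ is dropped in round $r$ with probability at most $5\delta^{4r}$. The sum over $r$ is at most $6\delta^4$.

*Step 3 refines $Q_v$.* By (7), $4^J\Gamma_{i(\epsilon)}\le Cm\Gamma(\epsilon)\le T$. Every shortlisted cell therefore has level at least $i(\epsilon)$. The failure probabilities add up to $32\delta^4$, which proves the claim.

**Known $V$.** Let $V'=\lfloor3^dV\rfloor$, and start the epochs at $T=V'\Gamma_0$. Replace $L_T$ by the plan that gives each of the first $V'$ cells the largest level $i$ with $V'\Gamma_i\le T$. This plan costs at most $T$. For $T\ge C_3N^*$, its level is at least $i(\epsilon)$ in Case 1 and at least $i(h)$ in Case 2. The rest of the proof is unchanged and gives the bound $CN^*$. ∎

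### A.6 Proof of Theorem 5.1(b)

**Bumps.** Fix $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$, and let $g_u(x)=u\phi(x/w)$ with $w=w(u)\le1$, as follows.

- *Matérn.* Take $\phi$ smooth and supported in the unit ball, and let $\Phi$ be the indicator of that ball. By (1), $\|g_u\|_k^2\le Cu^2w^{-2\nu}$. Take $w=(C_4u)^{1/\nu}$ with $C_4$ large.
- *SE.* Take $\phi$ Schwartz with Fourier transform supported in the unit ball. The normalized square of the inverse transform of a smooth, even, nonnegative function supported in the ball of radius $1/2$ will do. Let $\Phi=\phi^2$. By (1), $\|g_u\|_k^2\le Cu^2w^de^{l^2/(2w^2)}$. Take $w=l/\sqrt{\log(1/u)}$.

In both cases there is a constant $u_0>0$ such that, for $u\le u_0$,
$$\|g_u\|_k\le\tfrac12,\qquad w\le1,\qquad w^{-d}\asymp D(u),\qquad G_u:=\{g_u\ge u/2\}\subset[-\tfrac1{16},\tfrac1{16}]^d .$$

**Lemma A.4.** Fix an algorithm, a time $t$, a continuous function $f_\circ$, a height $u\le u_0$, and a cube $U$ of volume at least $2^{-d}$. Suppose that for every $a\in U$, under the objective $f_a=f_\circ+g_u(\cdot-a)$, the event $B_a=\{\hat x_t-a\in G_u\}$ has probability at least $1-\delta$. Then, under the objective $f_\circ$,
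$$\mathbb E_\circ\sum_{\tau\le t}H(x_\tau)\ge c\operatorname{vol}(U)\Gamma(u),\qquad\text{where }H(x)=\int_Uw^{-d}\,\Phi\Big(\frac{x-a}w\Big)da .$$
Since $H\le\int\Phi$, it follows that $t\ge c\operatorname{vol}(U)\Gamma(u)$.

*Proof.* Write $P_\circ$ and $P_a$ for the laws of the run up to time $t$. By Fubini's theorem, $\int P_\circ(B_a)\,da=\operatorname{vol}(G_u)\le\operatorname{vol}(U)/4$. Hence $P_\circ(B_a)\le1/2$ on at least half of $U$. Fix such an $a$, and let
$$M(a)=\mathbb E_\circ\sum_{\tau\le t}\Phi\big((x_\tau-a)/w\big).$$

If $\sigma>0$, the chain rule and the data processing inequality give
$$\frac{u^2M(a)}{2\sigma^2}\ge\mathrm{KL}(P_\circ\|P_a)\ge P_\circ(B_a^c)\log\frac1{P_a(B_a^c)}-\log2\ge\frac\lambda2-\log2\ge\frac\lambda4 .$$

In the Matérn case, for any $\sigma\ge0$, couple the two runs by using the same noise and internal randomness. They agree until a query falls within distance $w$ of $a$. Hence $M(a)\ge P_a(B_a)-P_\circ(B_a)\ge1/4$.

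So $M(a)\ge c(1+\sigma^2\lambda/u^2)$ for both kernels, where $c$ depends on $\sigma$ only for SE. Multiply by $w^{-d}$ and integrate over these $a$. ∎

**The term $V\Gamma(h)$.** Take $h_0\le u_0$. Let $f_\circ=0$, $u=h$ and $U=\mathcal S_V$. Each $f_a$ belongs to $\mathcal F(V,h)$, and all its $\epsilon$-accurate points lie in $a+G_h$. Lemma A.4 gives $N\ge cV\Gamma(h)$.

**The term $m\Gamma(\epsilon)$.** We hide a small bump on a wide plateau. Let $R=(c_0h^{-2})^{1/d}$ with $c_0$ small. Choose $h_0\le1/(2d)$ small enough that $R\ge1$. We construct $f_\circ$ such that
$$\|f_\circ\|_k\le\tfrac12,\qquad f_\circ\le h\text{ on }\mathbb R^d,\qquad f_\circ\ge h-\epsilon\text{ on }[-R,R]^d. \tag{8}$$

For Matérn, let $f_\circ(x)=h\chi(x/R)$. Here $\chi$ is smooth and compactly supported, takes values in $[0,1]$, and equals $1$ on $[-1,1]^d$. By (1), $\|f_\circ\|_k^2\le Ch^2R^d=Cc_0$.

For SE, let $f_\circ(x)=h\,(\int\kappa)^{-1}\int_{[-2R,2R]^d}\kappa(x-y)\,dy$. The reproducing property gives $\|f_\circ\|_k^2\le h^2(4R)^d/\int\kappa=Cc_0$. On $[-R,R]^d$,
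$$h-f_\circ\le2dh\,e^{-R^2/(2l^2)}\le\exp(-c_1h^{-4/d})\le\epsilon,\qquad c_1:=c_0^{2/d}/(2l^2).$$
So (8) holds for both kernels when $c_0$ is small.

Let $u=4\epsilon$ and $U=[-R,R]^d\cap\frac12\mathcal S_V$. Then $\operatorname{vol}(U)\ge\max\{2^{-d},cm\}$. For $a\in U$, we have $\|f_a\|_k\le1$ and $f_a(a)\ge h+3\epsilon$. Any $\epsilon$-accurate point $x$ of $f_a$ therefore has $g_u(x-a)\ge2\epsilon$, that is, $x\in a+G_u\subset\mathcal S_V$. This applies in particular to the maximizers, so $f_a\in\mathcal F(V,h)$. Lemma A.4 gives $N\ge cm\Gamma(\epsilon)$.

Averaging the two lower bounds gives $N\ge cN^*$. ∎

### A.7 Proof of Theorem 5.2

Theorem 5.1(a) shows that (i) implies (ii). Assume (ii). We show that one run on the zero function must search many disjoint regions, each to a different accuracy.

By (5), there is an integer $b\ge1$ with $\Gamma(2^{-b}u)\ge4^d\Gamma(u)$ for all $u\le1$. Fix $n$. Let $h_j=2^{-bj}h_0$ for $0\le j\le n$, and let $\epsilon=h_n/4$. For an integer $t$, set
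$$V_j=\frac t{2C_*\,\psi(h_j^{-2})\,\Gamma(h_j)} .$$
Choose $t$ so large that, for every $j\le n$,
$$V_j\ge\max\{16^d,h_j^{-2}\}\qquad\text{and}\qquad V_j\Gamma(h_j)\ge h_j^{-2}\Gamma(\epsilon).$$
Then (ii) gives $N(\mathcal A_\epsilon;V_j,h_j,\epsilon)\le t$ for every $j\le n$.

Let $R_j=V_j^{1/d}/2\ge8$ and $U_j=[R_j/2,R_j]^d\subset\mathcal S_{V_j}$. Then $\operatorname{vol}(U_j)=4^{-d}V_j$. Since $R_{j+1}\le R_j/4$, these cubes are at mutual distance at least $2$.

Apply Lemma A.4 with $f_\circ=0$, $u=h_j$ and $U=U_j$, and write $H_j$ for the resulting function $H$. This gives
$$\mathbb E_\circ\sum_{\tau\le t}H_j(x_\tau)\ge cV_j\Gamma(h_j)=\frac{ct}{2C_*\psi(h_j^{-2})}. \tag{9}$$
The expectation refers to the same run for every $j$.

We claim that $\sum_jH_j\le C$ everywhere. A point $x$ is at distance less than $1$ from at most one $U_j$, and that cube contributes at most $\int\Phi$. For $|y|\ge1$ and $w\le1$, we have $w^{-d}\Phi(y/w)\le C|y|^{-d-1}$. The other cubes are disjoint, so together they contribute at most $C\int_{|y|\ge1}|y|^{-d-1}dy$. This proves the claim.

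Summing (9) over $j$ now gives
$$\sum_{j=0}^n\frac1{\psi(4^{bj}h_0^{-2})}\le CC_* .$$
The right side does not depend on $n$. Since $\psi$ is nondecreasing, (i) follows. ∎

### A.8 Proof of Theorem 5.3

**(a)** We use the Dudley and Borell–TIS inequalities [1]. Let $W$ be a continuous centered Gaussian process on a compact set, with variance at most $\varsigma^2$ and covering numbers $\mathcal N(\eta)$ in its $L^2$ metric. Then
$$\mathbb E\sup W\le C\int_0^{2\varsigma}\sqrt{\log\mathcal N(\eta)}\,d\eta,\qquad\Pr\{\sup|W|>\mathbb E\sup W+\varsigma\sqrt{2x}\}\le2e^{-x}.$$

On a subcell of level $j$, let $W(y)=(f-\bar f)(x_0+w_jy)$. Its variance is the integral in Lemma A.1, so we may take $\varsigma=C2^{-j}$.

Fix $\alpha\in(0,1]$ with $\int|\omega|^{2\alpha}p(\omega)\,d\omega<\infty$. Then $\|f(x)-f(x')\|_{L^2}\le C|x-x'|^\alpha$. The Lipschitz constants of the $b_z$ have bounded sum, so $\|W(y)-W(y')\|_{L^2}\le C|y-y'|^\alpha$. Hence $\mathcal N(\eta)\le(C/\eta)^{d/\alpha}$ for $\eta\le2\varsigma$, and
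$$\Pr\big\{\sup|W|>C2^{-j}(\sqrt{j+1}+\sqrt x)\big\}\le2e^{-x}.$$

The cells of index at most $3^dV$ contain at most $CVe^{Cj}$ subcells of level $j$. Take $x=C'(j+\log(V/\delta))$ with $C'$ large, and apply a union bound over all subcells and levels. With probability at least $1-\delta/2$,
$$e_i(Q_v)\le C2^{-i}\sqrt{i+\log(V/\delta)}\qquad\text{for all }i\ge0\text{ and }v\le3^dV. \tag{10}$$

Condition on an $f$ satisfying (10). Let $Q_v$, with $v\le3^dV$, contain a maximizer of $f$ over $\mathcal S_V$. Put $\Lambda=\log(V/(\epsilon\delta))$, and let $i$ be least with $2^{-i}\le\epsilon/(C_5\sqrt\Lambda)$. Then $i\le C(\Lambda+\log C_5)$. The loss in Lemma A.3 with $s=2$ is thus at most $C\epsilon\sqrt{1+\log C_5}/C_5$, which is at most $\epsilon$ for large $C_5$.

By (3) and (5), $L_T(v)\ge i$ as soon as $T\ge CV\psi(V)\Gamma(\epsilon/\sqrt\Lambda)$. Lemma A.3 and the cost bound of Proposition 5.1 now give the claim, with total failure probability at most $\delta/2+13\delta^4\le\delta$.

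In the Matérn design every node lies in its own subcell. So (10) involves $f$ only on the stated cells, and Lemma A.3 needs only continuity elsewhere.

**(b)** In the Matérn design, $\sum_zb_z=1$, $\sum_z|b_z|\le C$, and the nodes lie in the subcell. Uniform continuity on $Q_v$ therefore gives $e_i(Q_v)\to0$ as $i\to\infty$.

For fixed $v$ and $i\ge1$, we have $L_T(v)\ge i$ for all large $T$. Lemma A.3 with $s=i$ gives
$$\Pr\Big\{\liminf_tf(\hat x_t)\ge\max_{Q_v}f-2e_i(Q_v)-Ci2^{-i}\Big\}\ge1-13\delta^{i^2}.$$
Let $i\to\infty$, and then intersect over the countably many cells. Almost surely $\liminf_tf(\hat x_t)\ge\sup f$. ∎
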